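# On the Escaping Efficiency of Distributed Adversarial Training under Strong Attacks: Tied Perturbations Reverse the Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized adversarial training is known to have higher escaping efficiency than centralized training when the attack is very weak and the worst-case perturbation is unique. Experiments with strong attacks can show the opposite pattern. This work analyzes centralized, consensus and diffusion training at a fixed perturbation bound, near minimizers where worst-case perturbations tie and the robust risk is nonsmooth. The excess risk is then governed by a term of first order in the step size, which large batches do not remove. We prove that when the agents share a tie and the attack dominates their heterogeneity, diffusion has strictly smaller excess risk than centralized training, on every graph and for generic data. For $K$ agents, the ratio approaches $1/K$ in one regime and is at most about $2/K$ in another, even with exact gradients. Finally, we give sharp minima that centralized training leaves in polynomial time, while the decentralized algorithms remain for a time exponential in the batch size.

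## I. Introduction

Adversarial training fits a model to the worst bounded perturbation of each sample [1]. When the data are spread over $K$ agents, it can be run in a *centralized* manner with one synchronized model. It can also be run in a *decentralized* manner, using the *consensus* or *diffusion* strategy over a graph [2], [3].

These algorithms need not find the same models. Disagreement among agents has been linked to flat minima [5]–[7]. One measure of this effect is the *escaping efficiency*, which is the excess risk that an algorithm sustains near a local minimizer [4], [5]. Cao, Yuan and Sayed [8] established for adversarial training with step size $\mu$ and large batches that

$$\mathrm{ER}_{\rm cen}\le \mathrm{ER}_{\rm dif}\le \mathrm{ER}_{\rm con}=O(\mu^2). \tag{1}$$

Their analysis requires a perturbation bound $\epsilon\le O(\mu^2)$ and unique worst-case perturbations, and they leave the nonunique case open. They also report that the picture changes under their strongest attack. Centralized training then has the largest training error, and diffusion can produce sharper models than centralized training.

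Nonuniqueness is natural here. An $\ell_\infty$ attack makes a linear classifier discard weakly correlated features [17]. Once a feature is discarded, all its perturbations tie, for every sample at every agent.

Existing nonsmooth theory does not settle the comparison. For decentralized subgradient methods it gives upper bounds that at best match the centralized ones [9]–[11]. Faster convergence through decentralization is reported in [12], whereas our concern is the error that persists at a constant step size. For a single agent, oscillation across a kink is studied in [13]. It can destabilize minima and induce flatness [14], [15], and it has recently been identified in adversarial training [16]. These four works do not consider networks. We therefore ask:

- *What is the escaping efficiency of the three algorithms when $\epsilon$ is fixed and worst-case perturbations are not unique?*
- *Can a strong attack reverse (1), by how much, and does this change which minima are left?*

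Our contributions are as follows.

(1) We reduce the three algorithms to a noise-free local model, valid at any fixed $\epsilon$ for nonconvex losses with finitely or infinitely many tied perturbations (Theorem 1). Centralized training keeps the smallest excess risk when the attack is mild or the ties are private to the agents (Theorem 2).

(2) We prove the reversal for shared ties under strong attacks (Theorem 3). A synchronized model makes all agents resolve a tie in the same way, so their gradients overshoot together. Slightly different models resolve it differently, and diffusion averages the overshoots. The gain can be linear in $K$, although there is no sampling noise to average (Theorem 4).

(3) For a family of valleys, we prove a criterion for actually leaving a basin (Theorem 5). It gives a range of barriers, spanning a factor of about $K$, that centralized training crosses toward flatter models and decentralized training does not.

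## II. Preliminaries

### A. Problem statement

Agent $k$ holds samples $(x_{k,j},y_{k,j})$, $j\le N_k$. With $\mathcal B$ the ball of radius $\epsilon$ in the attack norm, the agents minimize

$$J(w)=\frac1K\sum_{k=1}^K J_k(w),\qquad J_k(w)=\frac1{N_k}\sum_{j}\max_{\delta\in\mathcal B}Q_k(w;x_{k,j}+\delta,y_{k,j})$$

over $w\in\mathbb R^M$. The losses are continuous, and differentiable in $w$. We fix a local minimizer $w^\star$ of $J$ and write $\widetilde w=w-w^\star$. The Euclidean norm is $|\cdot|$.

Let $\mathcal D_{k,j}$ be the set of worst-case perturbations of sample $(k,j)$ at $w^\star$. We replace uniqueness by the following condition.

**Assumption 1. (Growth away from the optimal perturbations)** There is $\gamma>0$ such that, for every sample, the loss at $w^\star$ under any $\delta\in\mathcal B$ is below its maximum by at least $\gamma\,\mathrm{dist}(\delta,\mathcal D_{k,j})^2$. □

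This holds under strong concavity in $\delta$, as in [18], but it allows $\mathcal D_{k,j}$ to be large.

The attack is exact: for each $w$ and each sample it returns a maximizer, with ties broken by a fixed rule. Let $\phi_k(w)$ be the average of $\nabla_wQ_k$ over agent $k$'s attacked samples, and let $\phi=\frac1K\sum_k\phi_k$.

### B. Distributed adversarial training algorithms

For a network vector $X=(x_k)_{k\le K}$, let $\bar x=\frac1K\sum_kx_k$ and $\check x_k=x_k-\bar x$. Write $\|X\|_\infty=\max_k|x_k|$ and $\langle X,Y\rangle_K=\frac1K\sum_k\langle x_k,y_k\rangle$, with norm $\|\cdot\|_K$. Matrices of size $K\times K$ act on the agent index, and $\Pi=\frac1K\mathbf 1\mathbf 1^{\sf T}$.

**Assumption 2. (Connected graph)** $K\ge2$. The combination matrix $A$ is symmetric and doubly stochastic, its graph is connected, and its diagonal is positive. □

Consequently,

$$\rho=\|A-\Pi\|_2<1,\qquad \Gamma=\sum_{s\ge0}\|A^s-\Pi\|_\infty\in[1,\infty),\qquad a_0=\inf_{s\ge0,\,k}(A^s)_{kk}>0 .$$

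At each iteration, every agent independently draws $B$ samples with replacement. With $s_{k,n}$ denoting the zero-mean sampling noise, the decentralized algorithms are

$$W_{n+1}=AW_n-\mu A_2\big(\phi_k(w_{k,n})+s_{k,n}\big)_{k\le K}. \tag{2}$$

Here $A_2=I$ for consensus and $A_2=A$ for diffusion.

Centralized training is $w_{n+1}=w_n-\mu(\phi(w_n)+\bar s_n)$. We regard it as (2) on one node with risk $J$, taking $A=A_2=\Gamma=1$.

## III. Escaping efficiency at nonsmooth minimizers

The iterates oscillate near a tie, so we average the quantity of [8] over the horizon used there.

**Definition 1. (Escaping efficiency)** Fix $T>0$, let $n_\mu=\lceil T/\mu\rceil$, and set

$$\overline{\mathrm{ER}}=\frac1{n_\mu}\sum_{n<n_\mu}\Big(\frac1K\sum_k\mathbb E J(w_{k,n})-J(w^\star)\Big).\qquad\square$$

### A. Adversarial training dynamics

The subdifferentials of $J_k$ and $J$ at $w^\star$ are

$$C_k=\frac1{N_k}\sum_j\mathrm{conv}\{\nabla_wQ_k(w^\star;x_{k,j}+\delta,y_{k,j}):\delta\in\mathcal D_{k,j}\},\qquad C=\frac1K\sum_kC_k .$$

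Their support functions are $h_k$ and $h=\frac1K\sum_kh_k$. Let $\mathcal U=\mathrm{span}\,C$, with orthogonal projector $P$. Since $0\in C$, each $C_k$ lies in a translate of $\mathcal U$.

Let $\mathcal V_k$ be the set of limits of $P\phi_k(w)$ along sequences $w\to w^\star$, with $w=w^\star$ allowed. Define $\mathcal V$ from $\phi$ in the same way. These compact sets contain the gradients that the attack actually produces, and $\mathcal V\subseteq\frac1K\sum_k\mathcal V_k$. Let $R$ be the largest norm of a point in any $\mathcal V_k$.

We will show that the rescaled errors $z_{k,n}=P\widetilde w_{k,n}/\mu$ follow the *local model*

$$Z_{n+1}=AZ_n-A_2G_n,\qquad g_{k,n}\in\operatorname*{argmax}_{v\in\mathcal V_k}\langle v,z_{k,n}\rangle . \tag{3}$$

**Definition 2. (Stationary regime)** A stationary regime is a stationary random sequence $(Z_n,G_n)_{n\in\mathbb Z}$ whose paths are almost surely bounded solutions of (3). Set

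$$\mathcal E=\mathbb E\,\frac1K\sum_kh(z_{k,0}),\qquad \mathcal L=\mathbb E\,\frac1K\sum_kh_k(z_{k,0}).$$

Their smallest and largest values over all stationary regimes are $\mathcal E^\mp$ and $\mathcal L^\mp$. □

Thus $\mathcal E$ evaluates each agent on the global risk, and $\mathcal L$ on its own data. Since $\bar z_{n+1}=\bar z_n-\bar g_n$, stationarity of $\bar z_n$ and $|\bar z_n|^2$ gives

$$\mathbb E\bar g_n=0,\qquad \mathbb E\langle\bar g_n,\bar z_n\rangle=\tfrac12\mathbb E|\bar g_n|^2 . \tag{4}$$

Unrolling (3) gives

$$\check Z_n=-\sum_{s\ge0}(A^s-\Pi)A_2G_{n-1-s}. \tag{5}$$

### B. Assumptions and lemmas

**Assumption 3. (Smoothness)** For each sample and $\delta\in\mathcal B$, the gradient $\nabla_wQ_k$ is $L$-Lipschitz in $w$. For $|\widetilde w|\le1$, it is also $L$-Lipschitz in $\delta$. □

**Assumption 4. (Nondegenerate tie)** $C\ne\{0\}$, and $0$ lies in the relative interior of $C$. □

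This is the usual nondegeneracy condition of nonsmooth optimization [19]. It provides $\alpha\in(0,R]$ with $h(z)\ge\alpha|z|$ on $\mathcal U$.

**Assumption 5. (Initial points and batch size)** As $\mu\to0$, we have $|\widetilde w_{k,0}|=O(\mu)$ and $B/\log(1/\mu)\to\infty$. Exact gradients ($B=\infty$) are allowed. □

The batch condition is weaker than $1/B\le O(\mu)$ in [8]. Assumptions 1–5 remain in force throughout.

**Lemma 1. (Expansion at a tie)** There is $c_1$ such that, for $|\widetilde w|\le1$,

$$|J(w)-J(w^\star)-h(P\widetilde w)|\le c_1|\widetilde w|^2,$$

$$\mathrm{dist}(\phi_k(w),C_k)\le c_1|\widetilde w|,\qquad \langle\phi_k(w),P\widetilde w\rangle\ge h_k(P\widetilde w)-c_1|\widetilde w|^2 .$$

Hence $\mathcal V_k\subseteq PC_k$, and $h_k(z)=\max_{v\in\mathcal V_k}\langle v,z\rangle$ on $\mathcal U$. The same holds without the index $k$.

Call a finite sequence an *$\eta$-orbit* if $g_{k,n}\in\mathcal V_k$ and

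$$\langle g_{k,n},z_{k,n}\rangle\ge h_k(z_{k,n})-\eta(1+|z_{k,n}|),\qquad \|Z_{n+1}-AZ_n+A_2G_n\|_\infty\le\eta .$$

**Lemma 2. (Bounded orbits)** For $\eta\le\min(1,\alpha/4)$, every $\eta$-orbit satisfies $\|Z_n\|_\infty\le c(1+\|Z_0\|_\infty)$, with $c$ independent of $\eta$ and of the length. In a stationary regime, $\|\check Z_n\|_\infty\le\Gamma R$ and $|\bar z_n|\le4\Gamma R^2/\alpha$.

**Lemma 3. (Time averages)** Stationary regimes exist, and $\mathcal E^\pm,\mathcal L^\pm$ are attained. For any $\Lambda,\varepsilon>0$, there are $\eta>0$ and $n_0$ with the following property. Along every $\eta$-orbit bounded by $\Lambda$ and of length at least $n_0$, the time average of $\frac1K\sum_kh(z_{k,n})$ is within $\varepsilon$ of $[\mathcal E^-,\mathcal E^+]$. The same holds for $\frac1K\sum_kh_k(z_{k,n})$ and $[\mathcal L^-,\mathcal L^+]$.

*Proof.* See Appendix A for all three lemmas.

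### C. Escaping efficiency of algorithms

A set is *spherical* if it lies on a sphere. For $\mathcal V$, this means that there are $v_\circ$ and $\sigma^2$ with

$$|v|^2=\sigma^2+2\langle v_\circ,v\rangle\qquad(v\in\mathcal V). \tag{6}$$

Affinely independent points are spherical, and so are the vertices of a box. The number $\sigma^2$ is the second moment of any zero-mean distribution on $\mathcal V$. It is positive by Assumption 4.

**Theorem 1. (First-order escaping efficiency)** For each of the three algorithms,

$$\mu\,\mathcal E^--o(\mu)\le\overline{\mathrm{ER}}\le\mu\,\mathcal E^++o(\mu).$$

If $\mathcal V$ is spherical, then

$$\overline{\mathrm{ER}}_{\rm cen}=\tfrac12\mu\sigma^2+o(\mu). \tag{7}$$

*Proof.* See Appendix B.

The floor (7) does not depend on $B$, and it dominates the $O(\mu^2)$ terms in (1). We first identify two situations in which centralized training still has the smallest excess risk.

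For a network vector $d$ with $\bar d=0$, define its *offsets* by

$$\nu=-A_2(I-A)^\dagger d . \tag{8}$$

**Theorem 2. (Mild attacks and private ties)** The following statements hold for both consensus and diffusion.

(a) Let $\varrho=\max_k\mathrm{diam}\,C_k\le L\,\mathrm{diam}\,\mathcal B$. Choose $d_k\in PC_k$ with $\bar d=0$. Then

$$\mathcal E^-\ge\frac\alpha2\Big(\frac1K\sum_k|\nu_k|-\Gamma\varrho\Big),\qquad \mathcal E^+_{\rm cen}\le\frac{\varrho^2}2 .$$

(b) Suppose each $\mathcal V_k$ is spherical and the subspaces $\mathrm{span}(C_k-C_k)$ are mutually orthogonal. Then $\mathcal E^-\ge\mathcal E^+_{\rm cen}$.

*Proof.* See Appendix C.

When $\alpha$ and $\varrho$ are of order $\epsilon$ and the offsets are fixed and nonzero, part (a) compares $\epsilon$ with $\epsilon^2$. Part (b) covers ties in unrelated directions at different agents. We now turn to the opposite case.

**Definition 3. (Shared tie)** The tie is shared if:

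- $\mathcal V=\{v_1,\dots,v_m\}$ and $\mathcal V_k=\{v_{k,1},\dots,v_{k,m}\}$ each have $m$ points, with $v_i=\frac1K\sum_kv_{k,i}$;
- for all $z\in\mathcal U$ and all $k$, the same labels $i$ maximize $\langle v_{k,i},z\rangle$ and $\langle v_i,z\rangle$. □

We measure heterogeneity relative to the jumps $v_i-v_j$ caused by the attack:

$$\zeta=\max_{k,\,l,\,i\ne j}\frac{|\langle v_i-v_j,\ v_{k,l}-v_l\rangle|}{|v_i-v_j|^2},$$

$$\xi=\Big(|v_\circ|+\frac{5\Gamma R^2}{\alpha}\Big)\max_{k,\,i\ne j}\frac{|(v_{k,i}-v_{k,j})-(v_i-v_j)|}{|v_i-v_j|^2}.$$

The number $\zeta$ is small when the jumps dominate the differences among agents. The number $\xi$ vanishes when all agents have the same jumps.

In a stationary regime, let $i_{k,n}$ be the label of $g_{k,n}$. The *attack disagreement* is

$$q=\frac1{2K^2}\sum_{k,\ell}\mathbb E\,|v_{i_{k,0}}-v_{i_{\ell,0}}|^2 .$$

**Theorem 3. (Reversal under strong attacks)** Suppose the tie is shared, $\mathcal V$ is spherical, and

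$$\kappa=\frac{1-\rho}{2(1+\rho)}-2\Gamma\zeta-2\xi>0 .$$

(a) Every stationary regime of diffusion satisfies $\mathcal E\le\frac12\sigma^2-\kappa q$. In particular, $\overline{\mathrm{ER}}_{\rm dif}\le\overline{\mathrm{ER}}_{\rm cen}+o(\mu)$.

(b) Let $A\ne\Pi$, and hold the jumps $v_{k,i}-v_{k,1}$ fixed. Outside a Lebesgue-null set of values of $(v_{k,1})_k\in\mathcal U^K$, every stationary regime has $q>0$, and

$$\limsup_{\mu\to0}\frac{\overline{\mathrm{ER}}_{\rm dif}}{\overline{\mathrm{ER}}_{\rm cen}}<1 .$$

*Proof.* See Appendix D.

The excluded matrix $A=\Pi$ is centralized training itself. Some exceptional set is also necessary, because identical agents with identical starting points and exact gradients never separate.

We next determine how large the reversal can be. Let $\Delta>0$ be the jump size. The agents' relative jumps are $b_k>0$ with $\bar b=1$. Their heterogeneity $d$, with $\bar d=0$, is measured in units of $\Delta$, and $\nu$ is given by (8).

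**Theorem 4. (A gain linear in the number of agents)** The following statements hold for both consensus and diffusion.

(a) *A marginal two-way tie.* Let $\mathcal U\cong\mathbb R$ and

$$\mathcal V_k=\{\Delta(d_k-p),\ \Delta(d_k-p+b_k)\},$$

so that $\mathcal E_{\rm cen}=\Delta^2p(1-p)/2$. There is $c=c(A,b)$ such that, if $0<p\le1/c$ and $\nu_1-\max_{k\ne1}\nu_k\ge c\,p\log(1/p)$, then

$$\mathcal E^\pm=\Delta^2p\Big(\frac{b_1}{2K}+\nu_1+O(p)\Big),\qquad \mathcal L^\pm=\mathcal E^\pm+\Delta^2O(p^2+\|d\|_\infty^2). \tag{9}$$

The implied constants depend only on $A$ and $b$.

(b) *A many-way tie.* Let $\mathcal U\cong\mathbf 1^\perp\subset\mathbb R^m$ and $v_{k,i}=\Delta P(b_ke_i-p+d_k)$. Here $e_i$ is the standard basis and $p$ is a positive probability vector. Consider a sequence of such problems with $m\to\infty$ and $A,b$ fixed. Suppose that, for constants $c_2$ and $\omega$:

- $p_i\le c_2/m$ and $|\nu_{k,i}|\le\omega$;
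- for distinct $k,k',k''$, every $\varepsilon>0$ and all large $m$, each axis-parallel square of side $\varepsilon$ contains at most $c_2\varepsilon^2m$ of the $m$ points $(\nu_{k,i}-\nu_{k',i},\ \nu_{k,i}-\nu_{k'',i})$.

Then

$$\limsup_{m\to\infty}\frac{\mathcal E^+}{\mathcal E_{\rm cen}}\le\frac1{b_{\min}}\Big(\frac{2b_{\max}^2}K+4\omega\Big). \tag{10}$$

*Proof.* See Appendix E.

In part (a), the ratio to centralized training tends to $b_1/K+2\max_k\nu_k$ as $p\to0$. The exact threshold for the reversal in this limit is therefore $\max_k\nu_k=\frac12(1-b_1/K)$. Since $\nu_{\rm dif}=A\nu_{\rm con}$, the largest offset under diffusion is at most that under consensus. When part (a) applies to both algorithms and the offsets are small, the leading-order ranking becomes

$$\overline{\mathrm{ER}}_{\rm dif}\le\overline{\mathrm{ER}}_{\rm con}<\overline{\mathrm{ER}}_{\rm cen}.$$

This is the ranking of training errors reported in [8] for the strongest attack.

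The square condition in part (b) is generic. Suppose $A_2$ is invertible and the vectors $(d_{k,i})_k$ are i.i.d. over $i$, with a bounded density of bounded support on $\mathbf 1^\perp\subset\mathbb R^K$. The condition then holds almost surely, by the Glivenko–Cantelli theorem for rectangles. The support, and hence $\omega$, can be arbitrarily small. With equal jumps, the network thus matches the centralized excess risk at a step size about $K/2$ times larger.

### D. Discussion

Theorems 3 and 4 do not contradict (1), whose uniqueness assumption fails here. In (1), a constant force $d$ pushes the agents apart and raises their risk. At a tie, the force oscillates. Attack disagreement then removes $q/2$ from the contribution of the centroid. Apart from heterogeneity terms, it adds at most $\rho q/(1+\rho)$ through the spread of the diffusion agents. The second quantity is smaller on every connected graph.

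Several ingredients have precedents. The definition of escaping efficiency and the form (2) follow [4], [5], [8]. Lemma 3 is a Krylov–Bogolyubov argument, and the first identity in (4) is the oscillation compensation of [13]. The one-node form of (3) is the herding recursion [20]. The word count in Appendix D is a simple case of the zero-entropy property of piecewise isometries [23].

The mechanism is related to dither [21], randomized smoothing [22] and noise shaping in coupled neurons [24]. Here it arises in the unmodified algorithms, without added noise.

## IV. Examples and flatness

### A. Adversarial problems with shared ties

**Discarded features under $\ell_\infty$ attacks.** Consider a smooth network in which some inputs enter through gates $u_ix_i$, with $u_i^\star=0$. Suppose that, for each sample at $w^\star$:

- the worst-case perturbation of the other inputs is unique, with the growth in Assumption 1;
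- the derivatives $f_i$ of the loss with respect to the gated inputs are nonzero at that perturbation.

A linear classifier whose margin loss has negative derivative has this form at any minimizer with zero coordinates.

Near $w^\star$, the attack is $\delta_i=\epsilon\,\mathrm{sign}(f_i)\,\mathrm{sign}(u_i)$, where we take $\mathrm{sign}(0)=1$. Let $r_{k,i}$ and $\beta_{k,i}$ be agent $k$'s averages of $f_ix_i$ and $|f_i|$. Then $\mathcal V_k$ consists of the vectors $(r_{k,i}\pm\epsilon\beta_{k,i})_i$, so the tie is shared and spherical. Assumption 4 reads $|\bar r_i|<\epsilon\bar\beta_i$, and

$$\overline{\mathrm{ER}}_{\rm cen}=\frac\mu2\sum_i(\epsilon^2\bar\beta_i^2-\bar r_i^2)+o(\mu).$$

The local model separates over $i$, so Theorems 3 and 4(a) apply feature by feature.

**Both orderings on the same data.** Take scalar logistic regression, and let $r_k$ now be agent $k$'s average of $yx$. For $0\le\bar r<\epsilon$, the minimizer is $w^\star=0$. In the coordinate $-w$,

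$$\Delta=\epsilon,\qquad b_k=1,\qquad p=\frac{\epsilon-\bar r}{2\epsilon},\qquad d_k=\frac{r_k-\bar r}{2\epsilon}.$$

Here $\xi=0$, and Theorem 3 applies once

$$\epsilon>\frac{2\Gamma(1+\rho)}{1-\rho}\max_k|r_k-\bar r| .$$

Theorem 2(a) and (7) give the opposite strict ordering when

$$2\bar r\le\epsilon<\frac{\|A_2(I-A)^\dagger r\|_1}{2K(\Gamma+1)} .$$

For small $\bar r$, increasing $\epsilon$ alone therefore reverses the ordering.

**Many ties under $\ell_1$ attacks.** For $Q=\frac12|w|^2-y\,w^{\sf T}x$, the robust risk is $J_k=\frac12|w|^2-\langle r_k,w\rangle+\epsilon\max_i|w_i|$. Let the attack perturb the first coordinate attaining the maximum. If $r_k=\mathbf 1+\epsilon(p-d_k)$, then $w^\star=\mathbf 1$, and we obtain the setting of Theorem 4(b) with $\Delta=\epsilon$ and $b_k=1$.

### B. Leaving a sharp minimum

A larger excess risk does not by itself prove that a basin is left. We now prove such a statement for a family of valleys.

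Take any problem above with $\mathcal U=\mathbb R^M$. Train parameters $(\theta,u)\in\mathbb R\times\mathbb R^M$ with the loss

$$Q_k\big(w^\star+a(\theta)u;x,y\big)+\mu V(\theta).$$

The functions $a$ and $V$ have bounded, continuous first and second derivatives. We assume $0<\inf a\le\sup a<\infty$ and $a'<0$. The floor $u=0$ has height $J(w^\star)+\mu V(\theta)$, and the walls rise like $a(\theta)h(u)$. The valley therefore becomes flatter as $\theta$ increases.

Let $V$ have a strict local minimum at $0$ and increase up to a local maximum at $\theta_b>0$. Define

$$\psi(\theta)=\frac{V'(\theta)}{|a(\theta)a'(\theta)|},\qquad H=\max_{[0,\theta_b]}\psi .$$

**Theorem 5. (Escape and trapping)** Start all agents at $(0,0)$. For each of the three algorithms, there are $c,T_1>0$ such that the following hold with probability tending to one as $\mu\to0$.

(a) If $\mathcal L^->H$, then $\bar\theta_n>\theta_b$ for all $T_1/\mu^2\le n\le e^{cB}$.

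(b) If $\mathcal L^+<H$, then $\bar\theta_n<\theta_b$ for all $n\le e^{cB}$.

*Proof.* See Appendix F.

In the logistic example, take $d=p^{2/3}d^0$, where the offsets of $d^0$ have a unique largest entry. Such a $d^0$ exists whenever $A_2$ is invertible. By (9),

$$\mathcal L^\pm=\frac{\epsilon^2p}2\Big(\frac1K+O(p^{1/3})\Big),\qquad \mathcal L_{\rm cen}=\frac{\epsilon^2p}2(1-p).$$

For small $p$ and every $H$ between these values, centralized training leaves the sharp minimum toward flatter models. Decentralized training stays, and with exact gradients it stays forever. This holds even when the sharp minimum is global. Centralized training can therefore give both a flatter model and a higher training risk.

## V. Conclusion

We determined the first-order escaping efficiency of distributed adversarial training at nonsmooth minimizers, for a fixed perturbation bound. When a tie is shared and the attack dominates the heterogeneity, diffusion has smaller excess risk than centralized training. The gain can grow linearly with the number of agents.

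The analysis assumes exact attacks. The reversal is proved for finite, shared, spherical ties, and Theorem 5 concerns barriers of order $\mu$. The results reproduce the strong-attack pattern reported in [8], but they do not show that this mechanism dominates in those WideResNet experiments. Inexact attacks and nonspherical ties, such as those of dense first layers, are natural next cases.

## Appendix A. Proofs for Lemmas 1–3

**Lemma 1.** Fix a sample, and write $F(w,\delta)$ for its loss and $f(w)=\max_\delta F(w,\delta)$. Let $\delta$ be the attack at $w$, let $\delta^0$ be a nearest point of $\mathcal D_{k,j}$, and put $t=|\delta-\delta^0|$.

The function $F(\cdot,\delta)-F(\cdot,\delta^0)$ is $Lt$-Lipschitz on the unit ball around $w^\star$. It is nonnegative at $w$ and at most $-\gamma t^2$ at $w^\star$. Hence

$$t\le\frac L\gamma|\widetilde w|,\qquad 0\le f(w)-F(w,\delta^0)\le\frac{L^2}\gamma|\widetilde w|^2 .$$

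With $g^0=\nabla_wF(w^\star,\delta^0)$ and $c'=L+L^2/\gamma$, it follows that $|\nabla_wF(w,\delta)-g^0|\le c'|\widetilde w|$. Let $h^0$ be the support function of the sample's gradients over $\mathcal D_{k,j}$. Taylor's formula gives

$$h^0(\widetilde w)-\tfrac L2|\widetilde w|^2\le f(w)-f(w^\star)\le\langle g^0,\widetilde w\rangle+\big(\tfrac L2+\tfrac{L^2}\gamma\big)|\widetilde w|^2 .$$

Also $\langle g^0,\widetilde w\rangle\le h^0(\widetilde w)$.

Average these relations over the samples. For $g\in C_k$, the difference $h_k(\widetilde w)-\langle g,\widetilde w\rangle$ depends only on $P\widetilde w$. This gives the three bounds with $c_1=2c'$. Taking $\widetilde w=tz$ and $t\downarrow0$ gives the formula for $h_k$. ∎

**Lemma 2.** Unrolling the recursion gives $\|\check Z_n\|_\infty\le\beta$, where $\beta=\Gamma(\|Z_0\|_\infty+R+1)$. Each $h_k$ is $R$-Lipschitz on $\mathcal U$, so

$$\langle\bar g_n,\bar z_n\rangle=\langle G_n,Z_n\rangle_K-\langle G_n,\check Z_n\rangle_K\ge(\alpha-\eta)|\bar z_n|-2R\beta-\eta(1+\beta).$$

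Therefore

$$|\bar z_{n+1}|^2\le|\bar z_n|^2-2(\alpha-2\eta)|\bar z_n|+4R\beta+2\eta(1+\beta)+(R+\eta)^2 .$$

Thus $|\bar z_n|$ decreases whenever it exceeds a constant multiple of $1+\beta$. It changes by at most $R+1$ per step, which proves the first claim.

In a stationary regime, we may take $\eta=0$ and $\beta=\Gamma R$ by (5). Then

$$|\bar z_{n+1}|^2\le|\bar z_n|^2-2\alpha(|\bar z_n|-l),\qquad l=\frac{(4\Gamma+1)R^2}{2\alpha}.$$

Suppose $\sup_n|\bar z_n|>l+R$. The predecessor of a term close enough to the supremum would then exceed the supremum. Hence $|\bar z_n|\le l+R\le4\Gamma R^2/\alpha$. ∎

**Lemma 3.** Take $\eta$-orbits bounded by $\Lambda$, with $\eta\to0$ and lengths tending to infinity. Extend each periodically and shift it by a uniform random time. The resulting processes are stationary and take values in one compact set, so a subsequence converges weakly.

The defects in (3) are continuous functions whose expectations tend to zero. The limit is therefore a stationary regime, and the time averages converge to its $\mathcal E$ and $\mathcal L$. This proves the uniform statement by contradiction.

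Applying the same construction to exact orbits proves existence. By Lemma 2, the laws of stationary regimes form a compact set, so the extrema are attained. ∎

## Appendix B. Proof for Theorem 1

Constants here may depend on $T$, but not on $\mu$ or $B$.

*Rough bounds.* Sample gradients are bounded by $c+L|\widetilde w|$. Hence $\|\widetilde W_{n+1}\|_\infty\le(1+\mu L)\|\widetilde W_n\|_\infty+c\mu$. Iterates, gradients and excess risks are thus bounded deterministically for $n\le n_\mu$. Unrolling (2) then gives $\|\check W_n\|_\infty=O(\mu)$.

*Noise.* Put $\eta=\mu^{1/4}+(\log(1/\mu)/B)^{1/4}$, which tends to zero. Consider the event

$$\max_{n<n_\mu,\,k}|s_{k,n}|\le\eta,\qquad \max_{n\le n_\mu}\Big|\mu\sum_{j<n}\bar s_j\Big|\le\eta\sqrt\mu .$$

By Hoeffding's inequality and the maximal Azuma inequality, its complement has probability at most $c\,n_\mu e^{-B\eta^2/c}$. This is $o(\mu)$, because $B\eta^2/\log(1/\mu)\to\infty$. We may therefore work on this event.

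*Localization.* We show by induction that $\|\widetilde W_n\|_\infty^2\le\eta\mu$ for $n\le n_\mu$. Suppose this holds before time $n$.

For $j<n$, let $g_{k,j}$ be a point of $\mathcal V_k$ nearest to $P\phi_k(w_{k,j})$. The distance is uniformly $o(1)$, by the definition of $\mathcal V_k$. Lemma 1 shows that $Z_j=P\widetilde W_j/\mu$, $j\le n$, is an $o(1)$-orbit. By Lemma 2, $\|Z_j\|_\infty=O(1)$.

Put $t_j=(I-P)(\bar w_j-w^\star)$. Then $\|\widetilde W_j\|_\infty\le|t_j|+O(\mu)$ for $j\le n$. Since $(I-P)C=\{0\}$, Lemma 1 gives

$$|t_j|\le|t_0|+\eta\sqrt\mu+\mu c_1\sum_{i<j}\|\widetilde W_i\|_\infty .$$

Grönwall's inequality yields $\|\widetilde W_n\|_\infty^2=O(\eta^2\mu)$. This closes the induction for small $\mu$.

*Conclusion.* Lemma 1 now gives $J(w_{k,n})-J(w^\star)=\mu h(z_{k,n})+O(\eta\mu)$, and Lemma 3 proves the first claim. On one node, $h(z_n)=\langle g_n,z_n\rangle$. Hence (4) gives $\mathcal E=\frac12\mathbb E|g_0|^2$, which equals $\sigma^2/2$ under (6). ∎

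## Appendix C. Proof for Theorem 2

(a) We have $\|G_n-d\|_\infty\le\varrho$ and $\sum_{s\ge0}(A^s-\Pi)=(I-A)^\dagger$. By (5), $\|\check Z_n-\nu\|_\infty\le\Gamma\varrho$. The lower bound follows from

$$\sum_kh(z_k)\ge\alpha\sum_k|z_k|\ge\frac\alpha2\sum_k|\check z_k| .$$

Since $0\in C$ and $\mathrm{diam}\,C\le\varrho$, centralized training has $\mathcal E=\frac12\mathbb E|g_0|^2\le\varrho^2/2$.

(b) Choose the center of each sphere in the affine hull of $\mathcal V_k$. By orthogonality, $\frac1K\sum_k\mathcal V_k$ is spherical. It contains $\mathcal V$ and every $\bar g_n$. Convexity of $h$, the inclusion $\bar g_0\in C$, and (4) give

$$\mathcal E\ge\mathbb Eh(\bar z_0)\ge\mathbb E\langle\bar g_0,\bar z_0\rangle=\tfrac12\mathbb E|\bar g_0|^2=\tfrac12\sigma^2 .\qquad∎$$

## Appendix D. Proof for Theorem 3

### Part (a)

Put $S_n=(v_{i_{k,n}})_k$ and $D_n=G_n-S_n$. We omit the time index when it is $0$. Because the tie is shared, $h(z_k)=\langle S_k,z_k\rangle$. Thus

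$$\mathcal E=\mathbb E\langle\bar S,\bar z\rangle+\mathbb E\langle\check S,\check Z\rangle_K,\qquad q=\mathbb E\|\check S\|_K^2 .$$

*The centroid.* By (4), $\mathbb E\bar S=-\mathbb E\bar D$. By (6), it follows that $\mathbb E|\bar S|^2+q=\sigma^2-2\langle v_\circ,\mathbb E\bar D\rangle$. Using (4) again,

$$\mathbb E\langle\bar S,\bar z\rangle=\frac{\sigma^2-q}2+\mathbb E\Big\langle\bar D,\ \frac{\bar S+\bar g}2-v_\circ-\bar z\Big\rangle .$$

By Lemma 2, the second vector in the last inner product has norm at most $|v_\circ|+5\Gamma R^2/\alpha$. Since $\sum_k(v_{k,i}-v_i)=0$ for each $i$,

$$\bar D=\frac1{K^2}\sum_{k,\ell}\big[(v_{k,i_k}-v_{k,i_\ell})-(v_{i_k}-v_{i_\ell})\big].$$

The definition of $\xi$ therefore gives

$$\mathbb E\langle\bar S,\bar z\rangle\le\tfrac12(\sigma^2-q)+2\xi q . \tag{11}$$

*The disagreement.* Split (5) as $\check Z_n=U_n+U_n'$, where $U$ is driven by $S$ and $U'$ by $D$. The definition of $\zeta$ gives $|\langle v_i-v_j,U'_k\rangle|\le\Gamma\zeta|v_i-v_j|^2$. Hence

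$$\mathbb E\langle\check S,U'\rangle_K=\frac1{2K^2}\sum_{k,\ell}\mathbb E\langle S_k-S_\ell,\ U'_k-U'_\ell\rangle\le2\Gamma\zeta q . \tag{12}$$

The other part satisfies $U_{n+1}=(A-\Pi)(U_n-\check S_n)$. By stationarity,

$$\mathbb E\|U\|_K^2\le\rho^2\,\mathbb E\|U-\check S\|_K^2 .$$

Suppose $q>0$, and write $\mathbb E\langle\check S,U\rangle_K=tq$. Expanding the last inequality gives $(1-\rho^2)\mathbb E\|U\|_K^2\le\rho^2(1-2t)q$. By Cauchy–Schwarz, $\mathbb E\|U\|_K^2\ge t^2q$. Together these give $t^2\le\rho^2(1-t)^2$, so

$$\mathbb E\langle\check S,U\rangle_K\le\frac\rho{1+\rho}\,q . \tag{13}$$

This also holds when $q=0$. Adding (11)–(13) proves part (a).

### Part (b)

If $q=0$, then (3) has a bounded solution on $\mathbb Z$ in which all agents use the same label $i_n$ at every time. We call such a solution *synchronized*, and show that it exists only for a null set of parameters.

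That parameter set is a countable union of closed sets, one for each integer bound on the solution. We may therefore apply Fubini's theorem in the variables $v_1$ and $d_k=v_{k,1}-v_1$.

*Step 1: nonresonance.* For almost every $v_1$,

$$\Big\langle v_i-v_j,\ \sum_ln_lv_l\Big\rangle\ne0\qquad\text{for all }i\ne j\text{ and all nonzero }(n_l)\in\mathbb Z_{\ge0}^m . \tag{14}$$

Indeed, these are countably many nonconstant affine functions of $v_1$. Fix such a $v_1$.

*Step 2: there are few label words.* In a synchronized solution, $i_n$ maximizes $\langle v_i,\bar z_n\rangle$, and $\bar z_{n+1}=\bar z_n-v_{i_n}$. Let $\Sigma_n$ be the set of words of length $n$ that this recursion can generate, from any start and with any tie-breaking. It does not depend on $d$.

The admissible words from $\bar z_0$ are determined by the signs of the affine functions

$$\Big\langle v_i-v_j,\ \bar z_0-\sum_ln_lv_l\Big\rangle,\qquad \sum_ln_l\le n .$$

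There are polynomially many such functions in a fixed dimension, and hence polynomially many sign patterns.

By (14), a given pair of labels ties at most once along any word. Each sign pattern therefore admits at most $m^{m^2}$ words. Thus $|\Sigma_n|$ grows at most polynomially in $n$.

*Step 3: the agents stay separated.* By (5),

$$\check Z_n=-A(I-A)^\dagger d-\sum_{s\ge1}(A^s-\Pi)\,(v_{k,i_{n-s}}-v_{k,1})_k .$$

The series lies in a compact set $\Psi$ that does not depend on $d$. For every $n$, this set is covered by $|\Sigma_n|$ balls of radius $O(\rho^n)$. Any linear image of $\Psi$ is therefore null within every subspace of positive dimension.

For $i\ne j$, let $T_{ij}X=(\langle v_i-v_j,x_k\rangle)_k$. The map $d\mapsto-T_{ij}A(I-A)^\dagger d$ is nonzero because $A\ne\Pi$. For almost every $d$, its value thus lies outside the compact set $T_{ij}\Psi$, for all $i\ne j$. For such $d$, there is $\omega_0>0$ with

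$$\max_k|\langle v_i-v_j,\check z_{k,n}\rangle|\ge\omega_0\qquad\text{for all }n\text{ and }i\ne j .$$

*Step 4: contradiction.* If $i_n=i$, the $K$ numbers $\langle v_i-v_j,z_{k,n}\rangle$ are nonnegative. Each differs from their mean by at most $K$ times that mean, so $\langle v_i-v_j,\bar z_n\rangle\ge\omega_0/K$. Centroids with different labels are therefore separated by some fixed $\omega_1>0$.

By boundedness, there are $n<n'$ with $|\bar z_{n'}-\bar z_n|<\omega_1$. These times have the same label. By induction, $\bar z_{n'+s}-\bar z_{n+s}$ is constant for all $s\ge0$. Boundedness forces this constant to be zero. Then $\sum_{s=n}^{n'-1}v_{i_s}=0$, which contradicts (14).

Thus every stationary regime has $q>0$. Applying part (a) to a regime that attains $\mathcal E^+$ gives $\mathcal E^+<\sigma^2/2$, and Theorem 1 finishes the proof. ∎

## Appendix E. Proof for Theorem 4

By scaling, take $\Delta=1$.

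### Part (a)

Write $g_{k,n}=d_k-p+b_k\chi_{k,n}$ with $\chi_{k,n}\in\{0,1\}$. Say that agent $k$ *fires* when $\chi_{k,n}=1$. Firing requires $z_{k,n}\ge0$, and not firing requires $z_{k,n}\le0$. The vector $X_n=Z_n-\nu$ satisfies

$$X_{n+1}=AX_n+p\mathbf 1-A_2(b_k\chi_{k,n})_k . \tag{15}$$

Choose $\tau=O(\log(1/p))$ with $b_{\max}\sum_{s\ge\tau}\|A^s-\Pi\|_\infty\le p$. After $\tau$ steps without firing, $\|\check X_n\|_\infty\le p$.

Along a bounded solution, firing times have frequency at most $Kp/b_{\min}$. For small $p$, this is less than $1/(\tau+1)$. Quiet stretches of length $\tau+1$ therefore occur arbitrarily far in the past. Firing cannot stop forever, since $\bar z_n$ would then diverge.

Let $n$ be a firing time preceded by such a stretch. Agent $1$ did not fire at $n-1$, and some agent fires at $n$. Hence

$$-p\le\bar z_n+\nu_1\le2p . \tag{16}$$

The matrices in (15) are nonnegative, so $z_{k,n+j}\le\nu_k-\nu_1+(j+3)p$. For $k\ne1$ and $0\le j\le\tau+1$, this is negative if $c$ is large enough. Thus agent $1$ alone fires at time $n$. Keeping that firing in (15) gives

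$$z_{1,n+j}\le(j+3)p-a_0b_1<0\qquad(1\le j\le\tau+1).$$

Another quiet stretch of length $\tau+1$ follows. By induction, every firing is by agent $1$ alone and satisfies (16).

Put $\beta=b_1/K$, so that $\bar g=\beta\chi_1-p$. The first identity in (4) gives $\mathbb P(\chi_1=1)=p/\beta$. The second identity and (16) give

$$p(-\nu_1+O(p))-p\,\mathbb E\bar z=\tfrac12(\beta p-p^2).$$

Now $h(z)=z^+-pz$. A positive $z_k$ occurs only at a firing and is at most $3p$, so $\mathbb Ez_k^+=O(p^2)$. This proves the formula for $\mathcal E$.

Finally, $h_k(z)=b_kz^++(d_k-p)z$, and (5) gives $\|\mathbb E\check Z\|_\infty=O(\|d\|_\infty+p)$. Hence

$$\mathcal L-\mathcal E=\langle d,\mathbb E\check Z\rangle_K+O(p^2)=O(p^2+\|d\|_\infty^2).$$

### Part (b)

Here $h(z)=\max_iz_i-\langle p,z\rangle$ and $\mathcal E_{\rm cen}=(1-|p|^2)/2\to1/2$. Adding a multiple of $\mathbf 1$ to $z_k$ changes neither $h$ nor the selected coordinate, so we may omit $P$ in (5).

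Put $Y_n=(b_ke_{i_{k,n}})_k$. Then $\bar z_{n+1}=\bar z_n+p-\bar y_n$, and

$$z_{k,n}=\bar z_n+\nu_k+u_{k,n},\qquad U_n=-\sum_{s\ge0}(A^sA_2-\Pi)Y_{n-1-s}.$$

Fix a small $\varepsilon$ with $c_2\sqrt\varepsilon\le1$ and $4\varepsilon<a_0b_{\min}$. Note that $a_0\le1/K$. Choose $\tau=O(\log(1/\varepsilon))$ with $b_{\max}\sum_{s\ge\tau}\|A^s-\Pi\|_\infty\le\varepsilon$. Constants below depend only on $A,b,c_2$.

*Step 1: the risk is bounded by repeated selections.* Define

$$F_n=\tfrac12\#\{(k,\ell):i_{k,n}=i_{\ell,n}\}+\sum_{s=1}^{\tau}\#\{(k,\ell):i_{k,n}=i_{\ell,n-s}\}\le K^2(\tau+1).$$

Since $h\ge0$, identity (4) gives

$$b_{\min}\mathcal E\le\mathbb E\frac1K\sum_kb_kh(z_k)=\tfrac12\mathbb E|\bar y-p|^2+\mathbb E\frac1K\sum_kb_k\langle e_{i_k}-p,\ \nu_k+u_k\rangle .$$

We have $\mathbb E\bar y=p$, so the first term is at most $\frac12\mathbb E|\bar y|^2$. The terms with $\nu_k$ contribute at most $2\omega$, and $\langle p,u_k\rangle=O(1/m)$. Every entry of $\Pi-A^sA_2$ is at most $1/K$. Truncating the series for $U$ at $\tau$ therefore gives

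$$b_{\min}\mathcal E\le\frac{b_{\max}^2}{K^2}\,\mathbb EF_0+2\omega+O(\varepsilon+1/m). \tag{17}$$

*Step 2: the selection levels move slowly.* Let

$$\lambda_{k,n}=\max_i(\bar z_{n,i}+\nu_{k,i}),\qquad n_1=\lfloor\varepsilon^{3/2}m\rfloor .$$

The stationary sequence $\lambda_{k,n}$ increases by at most $c_2/m$ per step. Its expected total variation on $[0,n_1]$ is thus at most $2c_2\varepsilon^{3/2}$. Outside an event of probability $O(\sqrt\varepsilon)$,

$$|\lambda_{k,n}-\lambda_{k,0}|\le\varepsilon\qquad\text{for all }k\text{ and }0\le n\le n_1 . \tag{18}$$

*Step 3: few coordinates are selected more than twice.* Assume (18), and put $t_{k,i}=\lambda_{k,0}-\bar z_{0,i}-\nu_{k,i}\ge0$. For $\tau\le n\le n_1$, coordinate $i$ of $z_{k,n}$ is within $\varepsilon$ of

$$\lambda_{k,0}-t_{k,i}+np_i-I_{k,i,n},\qquad I_{k,i,n}=\sum_{j=0}^{n-1}\sum_\ell(A^{n-1-j}A_2)_{k\ell}\,b_\ell\,\mathbf 1\{i_{\ell,j}=i\}\ge0 .$$

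Also $np_i\le\varepsilon$.

A coordinate selected by any agent during $[0,n)$ satisfies

$$\bar z_{n,i}+\nu_{k,i}\le\lambda_{k,0}+\varepsilon-b_{\min}/K<\lambda_{k,n}.$$

A coordinate attaining $\lambda_{k,n}$ has therefore not been selected during $[0,n)$. Its entry in $u_{k,n}$ has magnitude at most $\varepsilon$. Hence the largest coordinate of $z_{k,n}$ is at least $\lambda_{k,0}-2\varepsilon$.

It follows that if agent $k$ selects $i$ at a time $n\in[\tau,n_1]$, then

$$t_{k,i}+I_{k,i,n}\le4\varepsilon .$$

An earlier selection of $i$ by the same agent during $[0,n)$ would give $I_{k,i,n}\ge a_0b_{\min}>4\varepsilon$. Each agent thus selects each coordinate at most once during $[\tau,n_1]$.

Suppose three agents $k,k',k''$ select $i$ during this interval. Then $(\nu_{k,i}-\nu_{k',i},\ \nu_{k,i}-\nu_{k'',i})$ lies in the square of side $8\varepsilon$ centered at $(\lambda_{k,0}-\lambda_{k',0},\ \lambda_{k,0}-\lambda_{k'',0})$. By hypothesis, there are only $O(\varepsilon^2m)$ such coordinates.

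*Step 4: counting.* Let $M_i\le K$ be the number of selections of $i$ during $[\tau,n_1]$. Since $M_i^2/2\le M_i$ when $M_i\le2$,

$$\sum_{n=2\tau}^{n_1}F_n\le\tfrac12\sum_iM_i^2\le K(n_1+1)+O(\varepsilon^2m).$$

Take expectations, using $F_n\le K^2(\tau+1)$ when (18) fails. Uniformly over stationary regimes,

$$\limsup_{m\to\infty}\mathbb EF_0\le K+O\big(\sqrt\varepsilon\log(1/\varepsilon)\big).$$

Substituting into (17) and letting $\varepsilon\to0$ proves (10). ∎

## Appendix F. Proof for Theorem 5

Put $w_{k,n}=w^\star+a(\theta_{k,n})u_{k,n}$ and $z_{k,n}=u_{k,n}/(\mu a(\bar\theta_n))$. The stochastic gradients in $u$ and $\theta$ are

$$a(\theta_k)\big(\phi_k(w_k)+s_k\big),\qquad \mu V'(\theta_k)+a'(\theta_k)\langle u_k,\phi_k(w_k)+s_k\rangle .$$

Fix a small $\eta>0$, and work until the first time that some $|s_{k,n}|$ exceeds $\eta$.

*The fast variable.* Let $\Lambda$ be the bound of Lemma 2 for $Z_0=0$, and suppose $\|Z_j\|_\infty\le\Lambda$ for $j\le n$. The $\theta$-gradients up to time $n$ are then $O(\mu)$. Hence the increments of $\bar\theta$ and the disagreement in $\theta$ are $O(\mu^2)$. In particular,

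$$\frac{a(\theta_{k,j})}{a(\bar\theta_{j+1})}=1+O(\mu^2),\qquad \frac{a(\bar\theta_j)}{a(\bar\theta_{j+1})}=1+O(\mu^2).$$

The vector $\widetilde w_{k,j}$ is a positive multiple, of order $\mu$, of $z_{k,j}$. By Lemma 1, $Z_0,\dots,Z_{n+1}$ is therefore a $2\eta$-orbit for small $\mu$. Lemma 2 gives $\|Z_{n+1}\|_\infty\le\Lambda$, which closes the induction.

Sample gradients thus remain bounded. By Hoeffding's inequality, the conditional probability that the noise bound fails at the next step is at most $2KMe^{-2cB}$, for some $c=c(\eta)>0$. With probability tending to one, it holds throughout the first $e^{cB}$ steps.

*The slow variable.* Averaging the $\theta$-update and using Lemma 1,

$$\bar\theta_{n+1}-\bar\theta_n=\mu^2\Big[|aa'|(\bar\theta_n)\Big(\frac1K\sum_kh_k(z_{k,n})-\psi(\bar\theta_n)\Big)+O(\eta+\mu)\Big].$$

Fix a compact interval and $\varepsilon>0$. By Lemma 3, we can choose $\eta$ and a block length $n_0$ so that, for small $\mu$, every block starting in that interval satisfies

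$$\bar\theta_{n+n_0}-\bar\theta_n=n_0\mu^2\,|aa'|(\bar\theta_n)\,\big(l_n-\psi(\bar\theta_n)\big),\qquad l_n\in[\mathcal L^--\varepsilon,\ \mathcal L^++\varepsilon].$$

Within any block, $\bar\theta$ moves by $O(\mu^2)$.

In case (a), choose $\varepsilon,t>0$ with $\psi\le\mathcal L^--2\varepsilon$ on $[-t,\theta_b+t]$. Every block starting there moves right by at least a constant times $\mu^2$. The centroid therefore passes $\theta_b+t$ within $O(\mu^{-2})$ iterations. Afterwards it cannot fall below $\theta_b+t-O(\mu^2)$.

In case (b), choose $\varepsilon>0$ and an interval of positive length inside $(0,\theta_b)$ on which $\psi\ge\mathcal L^++2\varepsilon$. Every block starting there moves left, so the interval cannot be crossed when $\mu$ is small. ∎
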